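# The Approximation Threshold of Ordered Complementarity-Constrained Packing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study packing linear programs with disjoint special ordered sets of type 1 (SOS1), in which the variables lie in $[0,1]$ and no coefficient exceeds its right-hand side. For a single row, the variables of each set can be sorted by their coefficients. We ask what is gained when one sorting works for all $\ell$ rows, and we call such instances *ordered*. Without an order, the worst-case gap of the linear programming relaxation is $(1+o(1))\ln\ell/\ln\ln\ell$. We prove that for ordered instances it lies between $\ln\ln\ell-2$ and $\ln\ln\ell+5$, for all $\ell\ge3$. The upper bound is achieved by a deterministic polynomial-time algorithm. The lower bound survives a round of all SOS1 knapsack cuts from all rows and their aggregations. We also prove that approximating ordered instances within $\ln\ln\ell-C$ is NP-hard, for an absolute constant $C$. The approximation threshold is thus determined up to an additive constant. We give versions for sparse columns and sets of bounded size, and we determine the gap for general integer variables up to a constant factor.

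**Keywords** complementarity · special ordered set · knapsack polytope · integrality gap · randomized rounding · hardness of approximation

## 1 Introduction

A *special ordered set of type 1* (SOS1) is a set of variables of which at most one may be nonzero. A linear program with such sets is a *complementarity-constrained optimization problem* (CCOP). De Farias, Kozyreff, and Zhao [4] solve CCOP by branch-and-cut, with cuts derived from one knapsack row at a time. They assume that the coefficients of the row are nonincreasing within each set [4, Assumption 5].

For one row this is a matter of notation. For all rows at once it is a property of the model: the alternatives in a set are grades of one activity, and a higher grade needs at least as much of every resource. The continuous test instances of [4] with density parameter $\delta=100\%$ have this property, although the cuts used there do not exploit it across rows.

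We ask how much a common order is worth. We find that, with $\ell$ rows, it lowers the worst-case gap of the linear programming (LP) relaxation from about $\ln\ell/\ln\ln\ell$ to $\ln\ln\ell+O(1)$. Moreover, $\ln\ln\ell$ is the approximation threshold of the problem. A simple rounding of the LP achieves it up to an additive constant, and no polynomial-time algorithm improves on it by more than an additive constant unless P = NP.

### 1.1 Notation, Assumptions, and Results

Write $[m]=\{1,\dots,m\}$. There are $m$ sets, and set $i$ has $n_i$ variables. CCOP is:

$$
\begin{aligned}
\text{maximize}\quad & cx=\sum_{i\in[m]}\sum_{j\in[n_i]}c_{ij}x_{ij}\\
\text{s.t.}\quad & Ax\le b && (1)\\
& \{x_{i1},\dots,x_{in_i}\}\text{ is SOS1},\quad i\in[m] && (2)\\
& x_{ij}\in[0,1],\quad j\in[n_i],\ i\in[m]. && (3)
\end{aligned}
$$

The data are rational. We denote the column of $x_{ij}$ by $A_{ij}$, and its entry in row $r$ by $a^r_{ij}$. Throughout the paper we assume that:

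**Assumption 1.** $A\ge0$, $b>0$, $c\ge0$, and $c\ne0$.

**Assumption 2.** $a^r_{ij}\le b_r$ for all $r,i,j$.

The conditions on $A$ and $b$ are Assumptions 3 and 4 of [4], imposed on every row. Except when constructing instances, we scale the rows so that $b=\mathbf 1$.

**Definition 1** An instance is *ordered* if $A_{i1}\ge A_{i2}\ge\dots\ge A_{in_i}$ componentwise for every $i\in[m]$. It is *$k$-sparse* if every column has at most $k$ nonzero entries. □

No relation is required between columns of different sets. An instance with $\ell$ rows is $\ell$-sparse.

Let OPT be the optimal value. Let LP be the maximum of $cx$ over

$$Q=\Big\{x\ge0:\ Ax\le b,\ \sum_jx_{ij}\le1\ \ \forall i\in[m]\Big\}.$$

The *gap* is LP/OPT. An algorithm has *ratio* $\rho$ if it returns a feasible $x$ with $\mathrm{OPT}\le\rho\,cx$.

For a row vector $a$ with entries in $[0,1]$, the *SOS1 knapsack polytope* $P(a)$ is the convex hull of the points that satisfy $ax\le1$, (2), and (3). Let $Q'\subseteq Q$ be the intersection of the polytopes $P(a)$ over all convex combinations $a$ of the scaled rows. Let $\mathrm{LP}'$ be the maximum of $cx$ over $Q'$. All cuts of [3,4,5], applied to the original rows or their aggregations, are valid for $Q'$.

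The size of the sets enters through the function

$$g_n(L)=n\big(1-L^{-1/n}\big)=\int_0^{\ln L}e^{-y/n}\,dy,\qquad g_\infty(L)=\ln L,\qquad L\ge1.$$

It is nondecreasing in $n$ and in $L$. The integral shows that, for $\lambda\ge1$,

$$\ln L-\frac{(\ln L)^2}{2n}\le g_n(L)\le\ln L,\qquad g_n(\lambda L)\le g_n(L)+\ln\lambda. \tag{4}$$

Our main results follow. In them, $n=\infty$ means that the set sizes are unrestricted.

**Theorem 1** *Let $k\ge3$ and $1\le n\le\infty$. For ordered $k$-sparse instances with sets of size at most $n$, a deterministic polynomial-time algorithm finds a feasible $x$ with*

$$\mathrm{LP}\le\min\{n,\ g_n(\ln k)+5\}\cdot cx.$$

*In particular, the gap is at most $\ln\ln k+5$.*

**Theorem 2** *Let $\ell\ge3$ and $1\le n\le\infty$. Some ordered instance with at most $\ell$ rows and sets of size at most $n$ has $\mathrm{LP}'/\mathrm{OPT}\ge g_n(\ln\ell)-4$. For $n=\infty$ the bound improves to $\ln\ln\ell-2$.*

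**Theorem 3** *There is an absolute constant $C$ such that, unless P = NP, no polynomial-time algorithm has*

*(a) ratio $\ln\ln\ell-C$ on all ordered instances with $\ell\ge\ell_0$ rows, for any fixed $\ell_0\ge3$;*

*(b) ratio $g_n(\ln k)-C$ on all ordered $k$-sparse instances with sets of size at most $n$, for any fixed $k\ge3$ and $1\le n\le\infty$;*

*(c) ratio $n-\varepsilon$ on all ordered instances with sets of size at most $n$, for any fixed integer $n\ge2$ and $\varepsilon>0$.*

### 1.2 Previous Work

The one-row problem goes back to Ibaraki et al. [13], and Ibaraki [12] gave approximation algorithms for it. De Farias et al. [3] derived lifted cover inequalities for $P(a)$, which were generalized and tested in [4]. Del Pia et al. [5] proved that separating them is NP-complete and found further facets. The same authors studied extended relaxations for several rows [7]. The closure $Q'$ is the SOS1 analogue of the aggregation closure of Bodur et al. [2].

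The structural assumption closest to ours is that of the totally ordered multiple knapsack sets of [6]. There the variables are binary, all columns form a single chain, and the subject is valid inequalities.

To our knowledge, the best guarantee in terms of $\ell$ previously available for ordered CCOP is the generic $O(\ln\ell/\ln\ln\ell)$ that follows from the randomized rounding of Raghavan and Thompson [16]. For the related vector scheduling problem, Sandeep [17] proved hardness of order $(\log\ell)^{1-\varepsilon}$ under a quasi-polynomial-time assumption. Guruswami and Lee [10] proved that large independent sets are hard to find in hypergraphs that have nearly balanced colorings. Neither result concerns ordered columns.

We use several known techniques. Lemma 1 is the equal-revenue argument from pricing; see, e.g., Guruswami et al. [9]. Rounding followed by deletion, including the sorted deletion rule of Section 5.3, follows Bansal et al. [1]. We derandomize as in Raghavan [15], and we use the symmetric polynomial tail bounds of Schmidt et al. [18]. The reduction follows the pattern of Label Cover with list decoding, as in Feige [8] and [10,17], starting from the theorem of Moshkovitz and Raz [14]. Its main new element is a family of only $2^{O(t)}$ ordered rows per vertex that enforces a gap of $\ln t-O(1)$. This count is what makes the additive error constant.

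Sections 2, 3, and 4 prove Theorems 1, 2, and 3, respectively. Section 5 treats instances without an order, instances with diminishing returns, and integer variables. Section 6 gives conclusions and open questions.

## 2 Rounding the LP Relaxation

In an ordered instance, moving weight to a later variable of the same set never increases the load of a row. We first show that this operation accounts for all of an LP solution except a small initial part of each set.

Given $x\in Q$, let $p_{ij}=x_{i1}+\dots+x_{ij}$ and $p_{i0}=0$. For $\theta\in(0,1]$, define

$$x^\theta_{ij}=\min\{p_{ij},\theta\}-\min\{p_{i,j-1},\theta\}.$$

Then $0\le x^\theta\le x$ and $\sum_jx^\theta_{ij}\le\theta$.

**Lemma 1** *Suppose that the instance is ordered and $n_i\le n$ for all $i$. Let $R_i=\max_jc_{ij}p_{ij}$ and $R=\sum_iR_i$. Then there is a feasible solution of value $R$, and*

$$cx\le nR,\qquad cx\le cx^\theta+g_n(1/\theta)R. \tag{5}$$

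*Proof* In set $i$, choose an index $j$ that attains $R_i$, give that variable the value $p_{ij}$, and set the others to zero. The order gives $A_{ij}p_{ij}\le\sum_{h\le j}A_{ih}x_{ih}$, so this solution is feasible. The first inequality of (5) holds because $c_{ij}x_{ij}\le R_i$.

Fix $i$ and let $p'_j=\max\{p_{ij},\theta\}$. Then $x_{ij}-x_{ij}^\theta=p'_j-p'_{j-1}$. When this difference is positive, $p'_j=p_{ij}$, and hence $c_{ij}\le R_i/p'_j$. Therefore

$$\sum_jc_{ij}(x_{ij}-x_{ij}^\theta)\le R_i\sum_{j=1}^{n_i}\Big(1-\frac{p'_{j-1}}{p'_j}\Big).$$

The product of the ratios $p'_{j-1}/p'_j$ is at least $\theta$. By the arithmetic-geometric mean inequality, the last sum is at most $g_{n_i}(1/\theta)\le g_n(1/\theta)$. □

**Example 1** Consider a set with objective coefficients $(4,2,1)$ and LP values $(\frac14,\frac14,\frac12)$. It contributes 2 to the LP objective. The three candidates $(\frac14,0,0)$, $(0,\frac12,0)$, and $(0,0,1)$ each contribute 1. □

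The remaining part $x^\theta$ can be rounded at random. Each selected variable receives a small value, so the row loads are concentrated.

**Lemma 2** *Suppose that the instance is $k$-sparse, and let $s=\lceil6\ln(20k)\rceil$. Given $x\in Q$ with $\sum_jx_{ij}\le2/s$ for all $i$, a feasible solution of value at least $\frac9{20}cx$ can be found in deterministic polynomial time.*

*Proof* Independently for each set $i$, select at most one index, taking $j$ with probability $sx_{ij}/2$. Let $X_{ij}=1/s$ if $j$ is selected and $X_{ij}=0$ otherwise, so that $\mathbb EX=x/2$. Put

$$Z_i^r=s\sum_ja^r_{ij}X_{ij}\in[0,1].$$

Row $r$ holds iff $\sum_iZ^r_i\le s$, and $\mathbb E\sum_iZ_i^r\le s/2$. Reset to zero every variable that has a positive coefficient in a violated row. The result is feasible.

Define

$$Y_{ir}=2^{1-s}\prod_{i'\ne i}(1+Z_{i'}^r).$$

If row $r$ is violated, then $\sum_{i'\neq i}Z_{i'}^r>s-1$. Since $1+z\ge2^z$ on $[0,1]$, this implies $Y_{ir}\ge1$. The value of the final solution is therefore at least

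$$\Phi=\sum_{ij}c_{ij}X_{ij}\Big(1-\sum_{r:\,a^r_{ij}>0}Y_{ir}\Big). \tag{6}$$

The variable $Y_{ir}$ is independent of the choice in set $i$, and

$$\mathbb EY_{ir}\le2^{1-s}e^{s/2}\le2e^{-s/6}\le\frac1{10k}.$$

Hence $\mathbb E\Phi\ge\frac9{20}cx$.

Finally, $\Phi$ is a sum of polynomially many products whose factors depend on different sets. Its conditional expectations can thus be computed in polynomial time. We fix the choices one set at a time, never decreasing the conditional expectation. □

*Proof of Theorem 1* Let $x$ be optimal for the LP, and take $\theta=2/s$ with $s$ as in Lemma 2. Return the better of the solution of Lemma 1 and the solution of Lemma 2 for $x^\theta$. By (5), LP is at most $\min\{n,\ g_n(s/2)+20/9\}$ times its value. For $k\ge3$ we have $s/2\le3\ln(20k)+\frac12\le12\ln k$. The theorem follows from (4) and $\ln12+20/9<5$. □

## 3 Polyhedral Results

We now prove Theorem 2. We begin with a class of points that no SOS1 knapsack cut can separate.

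**Proposition 1** *If $x\in Q$ and $\sum_jx_{ij}\le\frac12$ for all $i$, then $x\in Q'$.*

*Proof* Let $a$ be a convex combination of the rows, and let $\Pi=\{y\ge0:\sum_jy_{ij}\le\frac12\ \forall i\}$, a product of simplices. It suffices to show that each vertex $y$ of $\Pi\cap\{y:ay\le1\}$ lies in $P(a)$.

If $y$ is a vertex of $\Pi$, it satisfies (2) and we are done. Otherwise $ay=1$ and $y=\mu v+(1-\mu)v'$ for some $\mu\in(0,1)$ and adjacent vertices $v,v'$ of $\Pi$. These differ in one set only, so $|av-av'|\le\frac12$. Hence $av\ge\frac12$ and $av'\ge\frac12$.

It follows that $v/(av)$ and $v'/(av')$ satisfy (2), (3), and the knapsack constraint. The point $y$ is their combination with weights $\mu\,av$ and $(1-\mu)\,av'$, which sum to $ay=1$. □

Both the gap instances and the hard instances are built on the following object.

**Definition 2** A *scale* of length $\nu$ and height $t$ is a sequence of integers $0=t_0<t_1<\dots<t_\nu=t$. We write $d_j=t_j-t_{j-1}$. The *value* of the scale is $\gamma=\sum_{j=1}^\nu d_j/t_j$. □

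**Lemma 3** *Every scale of height $t$ has $\gamma\le1+\ln t$. For all positive integers $n$ and $t$, some scale of height $t$ and length at most $n$ has $\gamma\ge g_n(t)-1$.*

*Proof* We have $\gamma=\int_0^tdy/T(y)$, where $T(y)$ is the least $t_j\ge y$. The first claim follows from $T(y)\ge\max\{1,y\}$ for $y>0$.

For the second, let $\rho=t^{1/n}$ and take the distinct numbers among $\lceil\rho\rceil,\dots,\lceil\rho^n\rceil$. For $y\in(\rho^{j-1},\rho^j]$,

$$\frac1{T(y)}\ge\frac1{\rho^j+1}\ge\frac1{\rho^j}-\frac1{y^2}.$$

Integrating over $(1,t]$ gives $\gamma\ge n(1-1/\rho)-1$. □

**Proposition 2** *For every scale of length $\nu$, height $t$, and value $\gamma$, there is an ordered instance with sets of size $\nu$, at most $2^{7t}$ rows, and $\mathrm{LP}'/\mathrm{OPT}\ge\gamma$.*

*Proof* Take $m=3t$ sets and $c_{ij}=1/t_j$. For each $\tau\in\{0,\dots,\nu\}^m$ with $2t\le\sum_it_{\tau_i}\le4t$, include the row

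$$\sum_{i\in[m]}\sum_{j=1}^{\tau_i}x_{ij}\le\frac1{2t}\sum_{i\in[m]}t_{\tau_i}. \tag{7}$$

The instance is ordered, and every right-hand side is at least 1. A row is determined by $3t$ nonnegative integers with sum at most $4t$, so there are at most $\binom{7t}{3t}\le2^{7t}$ rows.

The point $x_{ij}=d_j/(2t)$ satisfies every row, and its coordinates in each set sum to $\frac12$. By Proposition 1, $\mathrm{LP}'\ge\frac32\gamma$.

Now let $x$ be feasible for CCOP. Let $j(i)$ be the index of the nonzero variable of set $i$, chosen arbitrarily if there is none. Put $\xi_i=x_{ij(i)}$, $w_i=t_{j(i)}$, and $\mu=cx/m$. Consider

$$\max\Big\{\sum_i(\xi_i-\mu w_i)y_i:\ \sum_iw_iy_i=m,\ y\in[0,1]^m\Big\}.$$

The point $y_i=1/w_i$ is feasible and has value $cx-\mu m=0$. An optimal vertex has at most one fractional coordinate. Round that coordinate in a direction that does not decrease the objective. Since $w_i\le t$, we obtain a set $J\subseteq[m]$ with

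$$\sum_{i\in J}\xi_i\ge\mu\sum_{i\in J}w_i,\qquad2t\le\sum_{i\in J}w_i\le4t.$$

Row (7), with $\tau_i=j(i)$ for $i\in J$ and $\tau_i=0$ otherwise, now gives $\mu\le1/(2t)$. Hence $\mathrm{OPT}\le\frac32$. □

*Proof of Theorem 2* Let $t=\lfloor\frac17\log_2\ell\rfloor$, so that $\ln\ell<5(t+1)$. If $t=0$, both bounds are below 1 and there is nothing to prove. Otherwise $\ln\ell<10t$. For finite $n$, Lemma 3 and (4) give a scale with

$$\gamma\ge g_n(\ln\ell)-1-\ln10>g_n(\ln\ell)-4.$$

For $n=\infty$, the scale $t_j=j$ has $\gamma\ge\ln(t+1)>\ln\ln\ell-2$. In both cases we apply Proposition 2. □

## 4 Hardness of Approximation

A *Label Cover* instance consists of a bipartite graph $(V,W,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $W$. It *satisfies* $e=vw$ if $\pi_e$ maps the label of $v$ to that of $w$. We write $v_e$ for the end of $e$ in $V$, and $E(w)$ for the set of edges at $w$.

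We use the following form of the theorem of Moshkovitz and Raz [14]; see also [17, Theorem 2.8].

**Theorem 4** ([14]) *There is a positive integer $\kappa$ with the following property. Given a 3SAT formula of size $N$ and $\varepsilon$ with $1/\log_2N\le\varepsilon\le\frac12$, one can construct, in time polynomial in $N$ and $2^{\varepsilon^{-\kappa}}$, a Label Cover instance such that:*

- *the graph is biregular, with at most $N^\kappa$ vertices and degrees at most $\varepsilon^{-\kappa}$, and $|\Sigma|\le2^{\varepsilon^{-\kappa}}$;*
- *if the formula is satisfiable, some labeling satisfies all edges;*
- *otherwise, no labeling satisfies more than a fraction $\varepsilon$ of the edges.* □

Theorem 3 will follow from the next proposition.

**Proposition 3** *There is an integer $t^*\ge e^4$ with the following property. Suppose we are given a scale of height $t\ge t^*$, length $\nu\le\lceil\ln t\rceil^2$, and value $\gamma$, together with a 3SAT formula of size $N\ge2^t$. Then one can construct, in time polynomial in $N$, a number $U>0$ and an ordered instance such that:*

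*(i) the instance is $2^{7t}$-sparse, its sets have size $\nu$, and it has between $2^t$ and $2^{7t}N^\kappa$ rows;*

*(ii) if the formula is satisfiable, then $\mathrm{OPT}\ge\gamma U$;*

*(iii) otherwise, $\mathrm{OPT}\le(1+4/\ln t)\,U$.*

The idea is to write down rows resembling (7) on small samples of the sets. Each right-hand side is made just large enough to admit all solutions that encode a locally consistent labeling. For an unsatisfiable formula, we show that these right-hand sides still bound the objective on average.

### 4.1 Construction

**Parameters.** Let $q$ be a prime with $2\nu\le q\le4\nu$, and put

$$K=2t,\qquad\eta=\frac1{\lceil\ln t\rceil},\qquad\varepsilon=\Big(\frac\eta q\Big)^3,\qquad D=\varepsilon^{-\kappa},\qquad s=2\Big(\frac{qD}\eta\Big)^2.$$

The numbers $q$, $1/\varepsilon$, $D$, and $s$ are bounded by a fixed polynomial in $\ln t$. We can therefore choose $t^*$ so that, for all $t\ge t^*$,

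$$\varepsilon\ge1/t,\qquad D^2\le t,\qquad s\nu^2q\le\eta K,\qquad D\,(Dq^22^D)^s\le2^t. \tag{8}$$

Apply Theorem 4 with this $\varepsilon$. Identify $\Sigma$ with a subset of a vector space over $\mathbb F_q$ of the least possible dimension. Let $H$ be the set of affine functions from that space to $\mathbb F_q$. Then $|H|\le q^22^D$. For uniform $h\in H$, the values $h(\sigma)$, $\sigma\in\Sigma$, are uniform and pairwise independent.

Choose disjoint sets $C_1,\dots,C_\nu\subseteq\mathbb F_q$ with $|C_j|=\lceil qd_j/K\rceil$. This is possible because their total size is at most $q/2+\nu\le q$. For $\beta\in\mathbb F_q$ and $j\in[\nu]$, define

$$y_j(\beta)=\begin{cases}\dfrac{qd_j}{K|C_j|},&\text{if }\beta\in C_j\\[2mm]0,&\text{otherwise,}\end{cases}\qquad\qquad f_j(\beta)=\frac K{t_j}\sum_{j'\le j}y_{j'}(\beta).$$

The vector $y(\beta)$ lies in $[0,1]^\nu$ and has at most one nonzero coordinate. For uniform $\beta$,

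$$\mathbb E\,y_j(\beta)=d_j/K,\qquad\mathbb E\,f_j(\beta)=1,\qquad0\le f_j\le q, \tag{9}$$

where the last bound follows from nonnegativity and the value of the mean.

**Variables.** There is one SOS1 of size $\nu$ for each triple $i=(v,h,p)\in V\times H\times[K]$. We set $c_{ij}=1/t_j$ and $U=|V||H|$.

**Rows.** Fix a partition of $[K]$ into blocks $B_1,\dots,B_s$, each of size at most $2K/s$. We need three notions.

- A *window* at $w\in W$ is a sequence $\omega=((e_1,h_1),\dots,(e_s,h_s))$ with $e_r\in E(w)$ and $h_r\in H$. It selects the $K$ distinct sets $i(p)=(v_{e_r},h_r,p)$, where $r\in[s]$ and $p\in B_r$.
- A *pattern* is a vector $\tau\in\{0,\dots,\nu\}^K$ with $\sum_p\tau_p\le2K$.
- A *local labeling* at $w$ is a vector $\alpha\in\Sigma^{E(w)}$ such that $\pi_e(\alpha_e)$ is the same for all $e\in E(w)$. There are at most $2^{D^2}$ of them.

For a window $\omega$ at $w$ and a pattern $\tau$, let

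$$L_{\omega\tau}(x)=\sum_{p:\,\tau_p\ge1}\frac{\tau_p}{t_{\tau_p}}\sum_{j=1}^{\tau_p}x_{i(p)j}.$$

For a local labeling $\alpha$ at $w$, let $L_{\omega\tau}[\alpha]$ be the value of this expression when each set $i(p)$, $p\in B_r$, is assigned the vector $y(h_r(\alpha_{e_r}))$. That is,

$$L_{\omega\tau}[\alpha]=\frac1K\sum_{r=1}^s\ \sum_{p\in B_r:\,\tau_p\ge1}\tau_p\,f_{\tau_p}\big(h_r(\alpha_{e_r})\big). \tag{10}$$

For every window and every pattern, the instance has the row

$$L_{\omega\tau}(x)\le b_{\omega\tau}:=\max\big(\{1\}\cup\{L_{\omega\tau}[\alpha]:\alpha\text{ is a local labeling at }w\}\big). \tag{11}$$

Since $t_j\ge j$, all coefficients are at most 1, so Assumption 2 holds. Within each set, the coefficients of a row are constant on an initial segment and zero afterwards. The instance is therefore ordered.

### 4.2 Size and Satisfiable Formulas

There are at least $2^K$ and at most $\binom{3K}K\le2^{6t}$ patterns. There are at most $(D|H|)^s$ windows at each $w$. By (8), each $w$ contributes at most $2^{7t}/D$ rows. A variable of the set $(v,h,p)$ occurs only in rows contributed by the at most $D$ neighbors of $v$. This proves (i).

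Each right-hand side is found by enumerating at most $2^{D^2}\le2^t\le N$ vectors $\alpha$. The whole construction thus takes time polynomial in $N$.

Suppose that a labeling with labels $\sigma_v$, $v\in V$, satisfies all edges. Assign the vector $y(h(\sigma_v))$ to the set $(v,h,p)$. At each $w$, the labels $\alpha_e=\sigma_{v_e}$ form a local labeling, so every row (11) holds. By (9), the objective value is

$$|V||H|K\sum_j\frac{d_j}{Kt_j}=\gamma U.$$

This proves (ii).

### 4.3 Unsatisfiable Formulas

Suppose that the formula is unsatisfiable, and fix a feasible $x$. As before, let $j(i)$ be the index of the nonzero variable of set $i$, chosen arbitrarily if there is none, and let $\xi_i=x_{ij(i)}$. The part of the objective that lies in a window is

$$\operatorname{val}(\omega)=\sum_{p\in[K]}\frac{\xi_{i(p)}}{t_{j(i(p))}}.$$

Draw a random window by choosing $w\in W$ uniformly, and then the $s$ pairs independently and uniformly from $E(w)\times H$. By biregularity, each $(v_{e_r},h_r)$ is uniform on $V\times H$. Hence

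$$\mathbb E\operatorname{val}(\omega)=cx/U. \tag{12}$$

For a window $\omega$ and a local labeling $\alpha$ at the same vertex, define

$$X_\alpha(\omega)=\frac1K\sum_{r=1}^s\sum_{p\in B_r}f_{j(v_{e_r},h_r,p)}\big(h_r(\alpha_{e_r})\big). \tag{13}$$

Below, a maximum over an empty set of local labelings is taken to be 0.

**Lemma 4** *Every window satisfies $\operatorname{val}(\omega)\le\max\{1,\ \eta+\max_\alpha X_\alpha(\omega)\}$.*

*Proof* Let $B_{rj}=\{p\in B_r:j(i(p))=j\}$. In each $B_{rj}$, mark the $\lceil|B_{rj}|/j\rceil$ elements with the largest values $\xi_{i(p)}$. Set $\tau_p=j$ for these elements, and $\tau_p=0$ for unmarked elements. Then

$$\sum_{p\in B_{rj}}\tau_p\le|B_{rj}|+\nu. \tag{14}$$

By (8), $\sum_p\tau_p\le K+s\nu^2\le2K$, so $\tau$ is a pattern.

The marked elements carry at least a fraction $1/j$ of $\sum_{p\in B_{rj}}\xi_{i(p)}$, and their coefficient in the row is $j/t_j$. Hence

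$$\operatorname{val}(\omega)\le L_{\omega\tau}(x)\le b_{\omega\tau}.$$

On the other hand, (10), (14), and $0\le f_j\le q$ give, for every local labeling $\alpha$,

$$L_{\omega\tau}[\alpha]\le X_\alpha(\omega)+s\nu^2q/K\le X_\alpha(\omega)+\eta.$$

The lemma now follows from (11). □

For a local labeling $\alpha$ at $w$, let $\mu_\alpha=\mathbb E[X_\alpha(\omega)\mid w]$. Let

$$\Delta(\omega)=\max\{0,\ \max_\alpha(X_\alpha(\omega)-\mu_\alpha)\}.$$

**Lemma 5** $\mathbb E\,\Delta\le\eta$.

*Proof* Condition on $w$. For fixed $\alpha$, (13) is a sum of $s$ independent terms, each in $[0,2q/s]$. Hoeffding's lemma [11] gives $\mathbb Ee^{\lambda(X_\alpha-\mu_\alpha)}\le e^{\lambda^2q^2/(2s)}$ for $\lambda>0$. Thus

$$e^{\lambda\mathbb E\Delta}\le\mathbb Ee^{\lambda\Delta}\le\big(1+2^{D^2}\big)e^{\lambda^2q^2/(2s)}\le e^{D^2+\lambda^2q^2/(2s)}.$$

Taking $\lambda=2D^2/\eta$ gives $\mathbb E\Delta\le\eta/2+\eta/2$. □

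**Lemma 6** *There are numbers $\rho_w\ge0$, $w\in W$, with average at most $\eta/q$, such that $\mu_\alpha\le1+\eta+q\rho_w$ for every local labeling $\alpha$ at $w$.*

*Proof* For $v\in V$ and $\sigma\in\Sigma$, let

$$\varphi_v(\sigma)=\mathbb E_{h,p}\,f_{j(v,h,p)}(h(\sigma))\in[0,q],$$

with $h\in H$ and $p\in[K]$ uniform and independent. By (13), $\mu_\alpha$ is the average of $\varphi_{v_e}(\alpha_e)$ over $e\in E(w)$. Define the list

$$\Lambda_v=\{\sigma\in\Sigma:\varphi_v(\sigma)>1+\eta\}.$$

We first show that the lists are short. Fix $v$, and let $\psi_j(h)$ be the fraction of $p\in[K]$ with $j(v,h,p)=j$. Then $\psi_j\ge0$ and $\sum_j\psi_j=1$. Let $F_{j\sigma}(h)=f_j(h(\sigma))-1$. With the inner product $\langle F,G\rangle=\mathbb E_h[F(h)G(h)]$,

$$\varphi_v(\sigma)-1=\sum_{j=1}^\nu\langle\psi_j,F_{j\sigma}\rangle.$$

For fixed $j$, pairwise independence and (9) show that the functions $F_{j\sigma}$, $\sigma\in\Sigma$, are orthogonal and have squared norm at most $q$. The Cauchy–Schwarz and Bessel inequalities give

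$$\sum_\sigma(\varphi_v(\sigma)-1)^2\le\nu\sum_j\sum_\sigma\langle\psi_j,F_{j\sigma}\rangle^2\le\nu q\sum_j\langle\psi_j,\psi_j\rangle\le\nu q\le q^2.$$

Hence $|\Lambda_v|\le q^2/\eta^2$.

Let $\rho_w$ be the maximum, over local labelings $\alpha$ at $w$, of the fraction of $e\in E(w)$ with $\alpha_e\in\Lambda_{v_e}$. Then $\mu_\alpha\le1+\eta+q\rho_w$.

To bound the average of $\rho_w$, label each $w$ with the common projection of a maximizing $\alpha$. Label each $v$ with a uniformly random element of $\Lambda_v$. Use an arbitrary label wherever no such choice exists. Since all vertices of $W$ have the same degree, the expected fraction of satisfied edges is at least $(\eta^2/q^2)\,\mathbb E_w\rho_w$. By Theorem 4, it is at most $\varepsilon=\eta^3/q^3$. So $\mathbb E_w\rho_w\le\eta/q$. □

Lemmas 4 and 6 show that every window $\omega$ at $w$ satisfies

$$\operatorname{val}(\omega)\le1+2\eta+q\rho_w+\Delta(\omega).$$

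Taking expectations and using (12) with Lemmas 5 and 6, we obtain $cx\le(1+4\eta)U$. This proves (iii) and completes the proof of Proposition 3. □

### 4.4 Proof of Theorem 3

A polynomial-time algorithm whose ratio on the instances of Proposition 3 is less than $\Gamma=\gamma/(1+4/\ln t)$ decides 3SAT. Since $\gamma\le1+\ln t$ and $\ln t\ge4$, we have $\Gamma\ge\gamma-4\gamma/\ln t\ge\gamma-5$.

Given $n$ and $t\ge t^*$, apply Lemma 3 with length bound $\min\{n,\lceil\ln t\rceil^2\}$. By (4), the resulting scale has $\gamma\ge g_n(t)-\frac32$, and therefore

$$\Gamma>g_n(t)-7. \tag{15}$$

Let $C=\max\{10+\ln(7+2\kappa),\ \ln(5t^*)\}$.

For (a), take $n=\infty$ and $t=\lfloor\log_2N\rfloor$, with $N$ large. The number of rows satisfies $\ell\ge2^t\ge\ell_0$ and $\ln\ell\le(7+2\kappa)t$. By (15), $\Gamma>\ln\ln\ell-C$.

For (b), take $t=\lfloor\frac17\log_2k\rfloor$. If $t<t^*$, then $g_n(\ln k)-C\le0$ and there is nothing to prove. Otherwise, pad the formula so that $N\ge2^t$. The instance is $k$-sparse and $\ln k<10t$. By (4) and (15), $\Gamma>g_n(\ln k)-C$.

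For (c), take $t_j=\rho^j$, $j\in[n]$, for a large fixed integer $\rho$, and pad the formula as before. Then $\gamma\ge n(1-1/\rho)$, so $\Gamma\to n$ as $\rho\to\infty$. □

## 5 Related Classes of CCOP

### 5.1 CCOP without a Common Order

The following proposition uses standard arguments. We include it to measure what the order contributes.

**Proposition 4** *The supremum of the gap over all instances with at most $\ell$ rows, ordered or not, is $(1+o(1))\ln\ell/\ln\ln\ell$.*

*Proof* Given $x\in Q$, let each set $i$ independently select $j$ with probability $x_{ij}$. Give the selected variable the value $1/(s+1)$, and delete variables as in Lemma 2. A row can be violated only if the selected coefficients outside a given set sum to more than $s$. This sum has mean at most 1, so by the Chernoff bound the event has probability at most $(e/s)^s$. For fixed $\varepsilon>0$ and $s=\lceil(1+\varepsilon)\ln\ell/\ln\ln\ell\rceil$, we have $\ell(e/s)^s\to0$. The expected value is then $(1-o(1))cx/(s+1)$.

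For the lower bound, take $m=n^2\lceil\ln n\rceil$ sets of size $n$, with $c=\mathbf 1$. Include $\sum_{i\in J}x_{ij}\le1$ for every $j\in[n]$ and every $J\subseteq[m]$ with $|J|=n$. There are at most $n(em/n)^n=e^{(1+o(1))n\ln n}$ rows. The point $x_{ij}=1/n$ gives $\mathrm{LP}\ge m$. If $m_j$ sets use index $j$ in a feasible solution, they contribute at most $\max\{1,m_j/n\}$. Hence $\mathrm{OPT}\le m/n+n$, and the gap is at least $(1-o(1))n$. □

### 5.2 CCOP with Diminishing Returns

We say that an instance has *diminishing returns* if $c>0$ and $A_{i1}/c_{i1}\ge\dots\ge A_{in_i}/c_{in_i}$ for all $i$.

The generator of [4, Section 4.1] with $\delta=100\%$ makes $c_{ij}>c_{i,j+1}$, and it makes $a_{ij}>c_{ij}a_{i,j+1}/c_{i,j+1}$ in every row that meets set $i$. Its continuous instances are therefore ordered and have diminishing returns. For smaller $\delta$, the inserted zeros may destroy both properties.

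**Proposition 5** *With diminishing returns, the gap is at most 2 for any number of rows. The constant is best possible, even for ordered instances with sets of size 2.*

*Proof* Let $x\in Q$ and fix a set $i$. Put $S_j=\sum_{h\le j}c_{ih}x_{ih}$ and $S=S_{n_i}$. We may assume that $S>0$. Let $j_0$ be the first index with $S_{j_0}\ge S/2$. The indices $j\ge j_0$ contribute more than $S/2$ and have total weight at most 1. So one of them has $c_{ij}\ge S/2$.

Give that variable the value $S/(2c_{ij})\le1$, and set the others to zero. The set now contributes $S/2$, and its load is

$$\frac{A_{ij}}{c_{ij}}\cdot\frac S2\le\frac{A_{ij}}{c_{ij}}S_j\le\sum_{h\le j}A_{ih}x_{ih}.$$

Doing this in every set proves the upper bound.

For tightness, take $m=t^2$ sets with objective coefficients $(t,1)$, and the rows $\sum_{i\in J}x_{i1}\le1$ for all $J$ with $|J|=t$. Assigning $(1/t,\,1-1/t)$ to every set gives $\mathrm{LP}\ge m(2-1/t)$. As in Proposition 4, $\mathrm{OPT}\le m+t$. The ratio tends to 2. □

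### 5.3 CCOP with Integer Variables

The experiments of [4] include integer variables with a common upper bound $u$. We scale such variables to $\{0,1/u,\dots,1\}$, keep Assumptions 1 and 2 in the scaled variables, and call the result a *$u$-IP instance*. Its LP relaxation is still $Q$.

**Theorem 5** *Let $k\ge3$ and $u\ge1$. Ordered $k$-sparse $u$-IP instances have gap at most $\ln\ln k+O(k^{1/u})$, with an absolute implied constant. Some ordered $u$-IP instance with at most $k$ rows has gap at least*

$$\max\Big\{\ln\ln k-2,\ \frac{k^{1/u}}{2e}-\frac12\Big\}.$$

*Thus the worst-case gap is $\Theta(k^{1/u}+\ln\ln k)$, and it is $\ln\ln k+O(1)$ when $u\ge\ln k$.*

*Proof* Let $x\in Q$, and put

$$s=\min\{u,\lceil\ln(2k)\rceil\},\qquad\theta=\frac{\lfloor u/s\rfloor}u\in\Big[\frac1{2s},\frac1s\Big],\qquad\lambda=6\big\lceil(2k)^{1/s}\big\rceil=O(k^{1/u}).$$

As in Lemma 1, there is a feasible $u$-IP solution of value $R=\sum_iR_i$, where now $R_i=\max_jc_{ij}\lfloor up_{ij}\rfloor/u$. If $y\in(p_{i,j-1},p_{ij}]$ and $y\ge\theta$, then $c_{ij}\le R_iu/\lfloor uy\rfloor$. Integrating over $y$ gives

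$$cx-cx^\theta\le R\sum_{h=u\theta}^{u-1}\frac1h\le(1+\ln(2s))R. \tag{16}$$

To round $x^\theta$, let each set $i$ independently select $j$ with probability $x^\theta_{ij}/(\lambda\theta)$. Put $X_{ij}=\theta$ if $j$ is selected and $X_{ij}=0$ otherwise. Define $Z_i^r\in[0,1]$ as in Lemma 2, so that $\mathbb E\sum_iZ_i^r\le s/\lambda$.

Delete the selected variable of set $i$ if, for some row $r$, we have $\zeta:=Z_i^r>0$ and

$$\sum_{i'\ne i:\ Z^r_{i'}\ge\zeta}Z_{i'}^r>s-\zeta. \tag{17}$$

The survivors satisfy every row $r$, since (17) fails for the survivor with the least positive $Z_i^r$.

Let $e_s$ be the elementary symmetric polynomial of degree $s$, and let $Y_{ir}=2^se_s\big((Z_{i'}^r)_{i'\ne i}\big)$. We claim that (17) implies $Y_{ir}\ge1$.

- If $\zeta>\frac12$, the sum in (17) exceeds $s-1$. It therefore has at least $s$ terms, each greater than $\frac12$, and the claim follows.
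- If $\zeta\le\frac12$, we use $e_s(z)\ge\sum_hz_h-s+1$. This holds on the unit cube because both sides are multilinear and it holds at the vertices. It gives $e_s>1-\zeta\ge\frac12$.

By independence,

$$\mathbb EY_{ir}\le\frac{2^s(s/\lambda)^s}{s!}\le\Big(\frac{2e}\lambda\Big)^s\le\frac1{2k}.$$

The estimate (6) now gives a feasible $u$-IP solution of value at least $cx^\theta/(2\lambda)$. Together with (16), this bounds the gap by $1+\ln(2s)+2\lambda$, which is at most $\ln\ln k+O(k^{1/u})$.

The lower bound $\ln\ln k-2$ follows from Theorem 2, since integrality can only decrease OPT. For the other bound we use a construction of a kind familiar from packing integer programs. Let $m=\lfloor uk^{1/u}/e\rfloor$. We may assume $m\ge u$, as otherwise the bound is trivial. Take $m$ singleton sets, $c=\mathbf 1$, and the $\binom mu\le k$ rows

$$\sum_{i\in J}x_i+\frac1m\sum_{i\notin J}x_i\le1,\qquad J\subseteq[m],\ |J|=u.$$

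A point of $\{0,1/u,\dots,1\}^m$ with sum greater than 1 violates the row of its $u$ largest coordinates. So $\mathrm{OPT}=1$. The point $x_i=1/(2u)$ lies in $Q$ and has value $m/(2u)\ge k^{1/u}/(2e)-\frac12$. □

## 6 Summary of Conclusions and Further Research

Under Assumptions 1 and 2, we have shown the following about ordered CCOP.

- With continuous variables, the worst-case gap is $\ln\ln\ell+O(1)$. Unless P = NP, so is the best ratio of a polynomial-time algorithm.
- A round of all SOS1 knapsack cuts, even from aggregated rows, changes the worst-case gap by at most an additive constant.
- Integer variables have the same worst-case gap as continuous ones, up to an additive constant, once their range is at least $\ln\ell$.

These are worst-case statements about objective values. They do not explain the running times, or the very small gaps, observed on the random instances of [4].

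Three questions remain open:

- Does the worst-case gap of ordered instances, minus $\ln\ln\ell$, converge?
- Is $(1+o(1))\ln\ell/\ln\ln\ell$ the approximation threshold when there is no common order?
- Is the rounding of Lemma 1 or Proposition 5 useful as a primal heuristic within branch-and-cut?
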